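# The Price of Prewhitening: Worst-Case Noise and Sample Size of the ARMAr-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARMAr-LASSO whitens each predictor with its own filter and regresses the response on the residuals and on its own lags. We determine how much this can cost when the predictors and the error are independent Gaussian AR($p$) processes and $s$ of the $n$ predictors are relevant. Even with infinitely many response lags, the working model absorbs part of the signal into its error. The worst-case variance inflation is exactly 2 for $p=1$ and is of order $s^{2m-1}$ for every fixed $p\ge2$, where $m=\lfloor p/2\rfloor$. We then study an extremal design with $n\ge s^3$ and a sample size $T\gg s\log^4n$ that is at most polynomial in $n$. In this design the ordinary LASSO recovers the support exactly. The ARMAr-LASSO with $o(s\log n)$ lags has relative $\ell_1$ error bounded away from zero until $T$ reaches order $s^{2m}\log n$, for every tuning parameter and with any symmetric penalty in place of the $\ell_1$ norm. For series with polynomially bounded variances and a noise level no larger than the signal, a version with ridge-penalized lags attains the exponent $2m$.

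## 1 Introduction

Guarantees for the LASSO (Tibshirani 1996) typically weaken as the predictors become more persistent (Basu and Michailidis 2015; Adamek et al. 2023; Mei and Shi 2024). Tonini, Chiaromonte and Giovannelli (2024), henceforth TCG, remove the persistence before estimation. Their ARMAr-LASSO replaces each predictor by its ARMA residual and adds lags of the response to recover the discarded dynamics. The resulting working model is exact when all series share one autoregressive polynomial. Otherwise it still identifies the regression coefficients, but its error contains past values of the predictors. TCG prove oracle inequalities assuming that this error has bounded moments. Its size relative to the signal is left open, and that size limits any improvement of their results.

This article makes two contributions. First, we find the worst-case order of that error for independent AR($p$) series. With real autoregressive roots, a few response lags keep the variance inflation bounded, and for $p=1$ the best bound is exactly 2. Complex roots change the answer. With $s$ relevant predictors and $m=\lfloor p/2\rfloor\ge1$, the worst-case inflation is of order $s^{2m-1}$, even when the entire past of the response is used. The extremal design consists of cycles at equally spaced frequencies. Each predictor is highly predictable, but their sum has a spectrum that is flat up to constants.

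Second, we convert this into a lower bound on the sample size. In the extremal Gaussian design, under the growth conditions of Assumption 3 and with $o(s\log n)$ lags, the ARMAr-LASSO needs order $s^{2m}\log n$ observations. This is $s^2\log n$ for AR(2) predictors and $s^4\log n$ for AR(4) predictors. The bound holds with the true innovations, with arbitrarily small regression noise, and for any choice of tuning parameter and lag coefficients. It also holds for SCAD, MCP, the elastic net and best subset selection on the same working model. On the same data the ordinary LASSO recovers the support once $T\gg s\log^4n$. An upper bound for a variant with ridge-penalized lags shows that the exponent $2m$ cannot be increased when variances grow polynomially.

Two literatures are close to these results. In forecasting, it is classical that an aggregate is predicted no better from its own past than from the past of its components, and the cases of equality are known (Tiao and Guttman 1980; Kohn 1982; Lütkepohl 1987; Kovtun et al. 2018). Limits of large aggregates of autoregressions are studied by Granger (1980) and Dacunha-Castelle and Fermín (2008). We know of no earlier determination of the worst-case loss in terms of the number and order of the components. In sparse regression, lower bounds for particular estimators are given by Wainwright (2009), Zhang et al. (2017), Bellec (2018) and Kelner et al. (2021). We borrow from Wainwright and Bellec the idea that spurious scores force a large penalty. In those works the noise is absent or independent of the design, whereas here the procedure creates it out of the design. The concern that separate prewhitening can hide relationships goes back to the discussion of Pierce (1977).

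Section 2 studies the noise of the working model and constructs the extremal design. Section 3 gives the sample size results, and Section 4 concludes. All proofs are in the Supplement.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $L$ for the lag operator. Data matrices have $T$ rows, and presample values are taken as available. The symbol $\int f$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and a spectral density $f$ is scaled so that $\int f$ is the variance. Positive constants $c,C$ may change between lines. They, and the constants implicit in $\asymp$, depend only on $p$ and on the constants $C_0,A$ introduced below.

## 2 Problem Setup

Consider the regression

$$y_t=\sum_{i=1}^n\alpha_i^*x_{i,t}+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where $\alpha^*$ has at most $s$ nonzero entries.

**Assumption 1:** *The error is $\varepsilon_t=\sigma x_{0,t}$ with $\sigma>0$. For $i=0,\dots,n$, the series $x_i$ is stationary and satisfies $P_i(L)x_{i,t}=u_{i,t}$. The $u_{i,t}$ are independent $N(0,1)$ variables. Each $P_i$ is a real polynomial of degree at most $p$, with $P_i(0)=1$ and no zero in the closed unit disk.*

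The spectral densities are $f_i(\omega)=|P_i(e^{\mathrm i\omega})|^{-2}$ and $f_y=\sigma^2f_0+\sum_{i\ge1}\alpha_i^{*2}f_i$. The working model of TCG is the linear projection

$$y_t=\sum_{i=1}^n\alpha_i^*u_{i,t}+\sum_{\ell=1}^{p_y}\gamma_\ell^*y_{t-\ell}+v_t.\tag{2}$$

### 2.1 Heterogeneous Dynamics and Working-Model Noise

Let $K_k$ be the mean squared error of the best linear predictor of $y_t$ from $k$ of its lags.

**Fact 1:** *Current innovations are independent of past responses, so $\operatorname{Var}(v_t)=K_{p_y}-\|\alpha^*\|^2$. By the Kolmogorov–Szegő formula (Brockwell and Davis 1991, §5.8), $K_k$ decreases to $K_\infty=\exp\int\log f_y$.*

Put $K_\circ=\|\alpha^*\|^2+\sigma^2$. If all the $P_i$ coincide and $p_y\ge p$, then $K_{p_y}=K_\circ$ and $\operatorname{Var}(v_t)=\sigma^2$. We therefore measure the price of heterogeneity by the variance inflation

$$\Pi_p(s)=\sup K_\infty/K_\circ,$$

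where the supremum is over all models satisfying Assumption 1 with at most $s$ relevant predictors.

**Theorem 1:** *Let Assumption 1 hold and let $s\ge1$.*

*(a) $\Pi_1(s)=2$, and $K_2\le2K_\circ$ whenever $p=1$. For any $p$, if all the $P_i$ have only real zeros, then $K_{2p}\le4^pK_\circ$.*

*(b) If $p\ge2$ and $m=\lfloor p/2\rfloor$, then $c\,s^{2m-1}\le\Pi_p(s)\le C\,s^{2m-1}$.*

*(c) For every $k\ge1$,*
$$K_{k-1}\le K_\infty\left(4^pk\operatorname{Var}(y_t)/K_\circ\right)^{p(s+1)/k}.$$

**Remark 1:** The upper bounds in (a) and (b) are uniform in the distance of the roots from the unit circle. They also extend to more general designs by pointwise comparison of spectral densities. Invertible moving average parts of order $k$ cost a factor $4^k$, and contemporaneously correlated innovations cost the largest eigenvalue of their correlation matrix. The heterogeneous designs (A1) and (B) simulated by TCG have only real autoregressive roots, which is the favorable case.

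### 2.2 An Extremal Design

From now on $p\ge2$, $m=\lfloor p/2\rfloor$ and $G=s^{2m-1}$.

**Example 1:** *Put $N=s+1$, $\rho=1-1/N$ and $\theta_j=\pi j/N$. For $j\in S=\{1,\dots,s\}$, let*

$$P_j(z)=(1-2\rho z\cos\theta_j+\rho^2z^2)^m,\qquad \alpha_j^*=\frac{\sin^m\theta_j}{\left(\sum_{k\le s}\sin^{2m}\theta_k\right)^{1/2}}.$$

*Each predictor $j>s$ has $\alpha_j^*=0$ and uses any one of $P_1,\dots,P_s$. The errors are i.i.d. $N(0,\sigma^2)$ with $0<\sigma\le1$.*

These predictors are damped, integer-order versions of the Gegenbauer processes of Gray et al. (1989).

**Lemma 1:** *In Example 1, $cG\le f_y\le CG$ at every frequency, and $\alpha_j^{*2}\operatorname{Var}(x_{j,t})\asymp G/s$ for every $j\in S$.*

The true regression thus has signal variance of order $G$ and noise variance at most 1. In (2), for large $s$, the innovations contribute variance 1 and the error has variance of order $G$, whatever the number of lags.

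**Remark 2:** The predictor variances in Example 1 grow with $s$. The example therefore lies outside the uniform moment assumption of TCG and does not contradict their theorems. The mechanism survives with bounded variances, however. Keep $\rho$ fixed and let $s\to\infty$. The weights $\alpha_j^{*2}$ converge to the probability measure $\mu$ proportional to $\sin^{2m}\theta\,d\theta$. The Gegenbauer polynomials, defined by

$$(1-2z\cos\theta+z^2)^{-m}=\sum_{k\ge0}C_k^{(m)}(\cos\theta)z^k,$$

are orthogonal under $\mu$. Hence $f_y$ converges uniformly to the constant $\sigma^2+\sum_k\rho^{2k}\|C_k^{(m)}\|^2_{L^2(\mu)}$, which is $\sigma^2+(1-\rho^2)^{-1}$ for $m=1$. The response becomes white noise, and its lags recover none of the discarded dynamics.

## 3 Sample Size Requirements of the ARMAr-LASSO

Let $u_j\in\mathbb R^T$ contain the innovations of predictor $j$, and let $\widehat u_j$ be its estimate. Collect these columns in $U$ and $\widehat U$, and let $Y$ be the $T\times p_y$ matrix of response lags. We consider sequences of models satisfying two conditions.

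**Assumption 2:** *Each $\widehat u_j$ is a function of the series $x_j$ alone. For a constant $C_0$, we have $\max_j\|\widehat u_j-u_j\|\le C_0\sqrt{\log n}$ with probability tending to one.*

**Assumption 3:** *We have $s\to\infty$, $n\ge s^3$ and $s\log^4n=o(T)$. For a constant $A$, both $T$ and all the variances $\operatorname{Var}(x_{i,t})$ are at most $n^A$.*

The accuracy required in Assumption 2 is the first-stage condition of TCG at the rate $\sqrt{\log n/T}$. The true innovations satisfy the assumption. So do the residuals of AR($p$) least squares with a unit ridge term (Supplement A.1). In Example 1 the variances are $O(s^{4m-1})$, so the variance condition holds when $A\ge2m$.

### 3.1 Lower Bound

Call a penalty $J:\mathbb R^n\to(-\infty,\infty]$ *symmetric* if it is not identically infinite and is unchanged by permutations and sign changes of the coordinates. Given lag coefficients $\widehat\gamma$, consider any global minimizer

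$$\widehat\alpha\in\operatorname*{argmin}_{a\in\mathbb R^n}\Big\{\frac1{2T}\|y-Y\widehat\gamma-\widehat Ua\|^2+J(a)\Big\}.\tag{3}$$

The ARMAr-LASSO solution $(\widehat\alpha,\widehat\gamma)$ satisfies (3) with $J=\lambda\|\cdot\|_1$. This remains true if the lags are unpenalized or penalized differently.

**Theorem 2:** *Consider Example 1 under Assumptions 2 and 3. There is a constant $c>0$ with the following property. Suppose that either*

*(i) $p_y=o(s\log n)$ and $\widehat\gamma$ ranges over all of $\mathbb R^{p_y}$, or*

*(ii) $p_y=o(T/\log n)$ and $\widehat\gamma$ ranges over $\{\gamma:\|\gamma-\gamma^*\|_1\le c\}$.*

*Then, with probability tending to one, the following statements hold simultaneously for all such $\widehat\gamma$.*

*(a) For every $\lambda\ge0$, every solution of (3) with $J=\lambda\|\cdot\|_1$ satisfies*
$$\frac{\|\widehat\alpha-\alpha^*\|_1}{\|\alpha^*\|_1}\ge c\min\Big\{1,\sqrt{\frac{s^{2m}\log n}{T}}\Big\}.$$

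*(b) If $T\le c\,s^{2m}\log n$, then for every symmetric $J$, every solution of (3) satisfies $\|\widehat\alpha-\alpha^*\|_1\ge c\|\alpha^*\|_1$.*

**Remark 3:** The event in the theorem does not depend on the penalty. The bounds therefore cover tuning by BIC, by cross-validation, or by an oracle that knows $\alpha^*$. TCG bound the joint error $\|\widehat\alpha-\alpha^*\|_1+\|\widehat\gamma-\gamma^*\|_1$. By case (ii), this joint error is at least $c\min\{1,s\sqrt{G\log n/T}\}$ for any $p_y=o(T/\log n)$.

### 3.2 Comparison with the Ordinary LASSO

Example 1 is easy for the LASSO without prewhitening. Let $\widetilde\alpha$ be the LASSO computed from the observed predictors scaled to norm $\sqrt T$, with its coefficients returned to the original scale.

**Theorem 3:** *Consider Example 1 under Assumption 3, and use the tuning parameter $8\sigma\sqrt{\log n/T}$. With probability tending to one, $\widetilde\alpha$ is unique, has support exactly $S$, and satisfies*
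$$\max_{j\in S}\Big|\frac{\widetilde\alpha_j}{\alpha_j^*}-1\Big|\le C\sigma s^{1-m}\sqrt{\frac{\log n}{T}}.$$

Throughout the range $s\log^4n\ll T\le c\,s^{2m}\log n$, the ordinary LASSO is thus consistent in relative error, while the estimators of Theorem 2 are not.

### 3.3 Sharpness of the Exponent

The lag coefficients and $\alpha^*$ have different units, so we penalize them separately:

$$(\widehat\alpha,\widehat\gamma)\in\operatorname*{argmin}_{a,g}\Big\{\frac{\|y-\widehat Ua-Yg\|^2+\|g\|^2}{2T}+\lambda\|a\|_1\Big\}.\tag{4}$$

This estimator belongs to the class (3).

**Theorem 4:** *Let Assumptions 1–3 hold, with $\|\alpha^*\|=1$, $\sigma\le1$ and $p_y=o(T/\log n)$. For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if*
$$\lambda\ge C_\eta\sqrt{K_{p_y}(1+p_y/s)\log n/T},$$
*then (4) satisfies $\|\widehat\alpha-\alpha^*\|_1\le500\,s\lambda$ with probability at least $1-\eta-o(1)$.*

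**Corollary 1:** *Let Assumptions 1–3 hold, with $\|\alpha^*\|=1$, $\sigma\le1$, $A\ge 2m$, $n=\lceil s^a\rceil$ and $T=\lceil s^b\rceil$, where $a\ge3$ and $b>1$. Use the loss $\|\widehat\alpha-\alpha^*\|_1/\sqrt s$.*

*(a) If $b\le2m$ and $p_y=O(s)$, then in Example 1 every estimator (3) with a symmetric penalty has loss at least $c$, with probability tending to one.*

*(b) If $b>2m$, there are $p_y=O(s)$ and $\lambda$, depending only on $(s,a,b,p,A)$, for which the loss of (4) tends to zero in probability along every such sequence of models.*

## 4 Concluding Remarks

For independent Gaussian autoregressions, response lags compensate for separate prewhitening up to a constant when the roots are real. With complex roots, the worst-case sample size exponent is $2\lfloor p/2\rfloor$. Better residuals, better tuning and other symmetric penalties do not lower it. Since $K_\infty$ is the innovation variance of the response, the relevant quantity can be examined with a univariate model.

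Three limitations remain. The extremal design uses roots at distance about $1/s$ from the unit circle. With order $s\log n$ lags or more, Theorem 2 bounds the error of $\widehat\alpha$ only when the lag coefficients are estimated accurately. Finally, the upper bound concerns the variant (4), and it matches the power of $s$ but not the logarithmic factor.

## Supplement

## A Proofs

### A.1 Tools

We use four published results. "With high probability" (w.h.p.) means with probability tending to one.

**(T1)** Let $a,b$ be centered, jointly Gaussian vectors with covariance matrices $\Sigma_a,\Sigma_b$, and put $F^2=\operatorname{tr}(\Sigma_a\Sigma_b)$. Then $\operatorname{Var}(a'b)\le2F^2$. With probability at least $1-2e^{-x}$,
$$|a'b-Ea'b|\le C\sqrt x\,F+Cx\min\{F,(\|\Sigma_a\|\|\Sigma_b\|)^{1/2}\}.$$
This is the Hanson–Wright inequality (Rudelson and Vershynin 2013).

**(T2)** A centered Gaussian $q\times q$ matrix $D$ satisfies
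$$E\|D\|\le\{2\max(\|EDD'\|,\|ED'D\|)\log(2q)\}^{1/2}$$
(Tropp 2015, Theorem 4.1.1).

**(T3)** Suppose that row $t$ of a matrix $V$ is $\mathcal F_{t-1}$-measurable, and that $\xi_t$ is $\mathcal F_t$-measurable and $N(0,1)$ given $\mathcal F_{t-1}$. With probability at least $1-\delta$,
$$\|(I+V'V)^{-1/2}V'\xi\|^2\le\log\det(I+V'V)+2\log(1/\delta)$$
(Abbasi-Yadkori et al. 2011, Theorem 1).

**(T4)** A standard Gaussian $T\times n$ matrix $U$ satisfies $\|Ud\|\ge\frac14\sqrt T\|d\|-9\sqrt{\log n}\,\|d\|_1$ for all $d$, with probability at least $1-Ce^{-cT}$ (Raskutti et al. 2010, Theorem 1).

We also use the fact that a pointwise inequality between spectral densities implies the same ordering of the Toeplitz covariance matrices.

To verify the claim after Assumption 3, write $x_j=V\phi+u_j$, where $V$ contains $p$ lags of $x_j$. Let $\widehat\phi=(I+V'V)^{-1}V'x_j$. Then
$$\widehat u_j-u_j=V(I+V'V)^{-1}(\phi-V'u_j),$$
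whose norm is at most $2^p+\|(I+V'V)^{-1/2}V'u_j\|$. By Markov's inequality, w.h.p. $\|V\|_F^2\le n^{2A+2}$ for all $j$. Now apply (T3) with $\delta=n^{-2}$.

### A.2 Proof of Lemma 1

By symmetry, take $\omega\in[0,\pi]$. We have
$$f_j(\omega)=|1-\rho e^{\mathrm i(\omega-\theta_j)}|^{-2m}\,|1-\rho e^{\mathrm i(\omega+\theta_j)}|^{-2m},$$
and $|1-\rho e^{\mathrm i\varphi}|^2=N^{-2}+4\rho\sin^2(\varphi/2)$. The first modulus is therefore of order $N^{-1}+|\omega-\theta_j|$. For the second, concavity of the sine and the triangle inequality give
$$\sqrt\rho\,\sin\theta_j\le|1-\rho e^{\mathrm i(\omega+\theta_j)}|\le N^{-1}+2\sin\theta_j+|\omega-\theta_j|.$$
Also $\sin\theta_j\ge2/N$ and $\sum_k\sin^{2m}\theta_k\asymp N$. It follows that

$$cG\,\mathbf 1\{|\omega-\theta_j|\le\pi/N\}\le\alpha_j^{*2}f_j(\omega)\le CG\,(1+N|\omega-\theta_j|)^{-2m}.\tag{S.1}$$

Every $\omega$ lies within $\pi/N$ of some $\theta_j$, and $2m\ge2$. Summing (S.1) over $j$ and adding $\sigma^2\le1$ gives the first claim. Integrating (S.1) gives the second. $\square$

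### A.3 Proof of Theorem 1

Write $f_y/K_\circ=\sum_iw_if_i$, where the weights are nonnegative, sum to one, and at most $s+1$ of them are nonzero. Factor $P_i(z)=\prod_{k=1}^p(1-a_kz)$ with $|a_k|<1$. For $\omega\in(0,\pi)$,

$$|1-ae^{\mathrm i\omega}|=|e^{-\mathrm i\omega}-a|\ge\sin\omega\qquad\text{if }\operatorname{Im}a\ge0.\tag{S.2}$$

**(a)** Every stationary AR(1) series with unit innovation variance has $\operatorname{Var}(x_t-x_{t-2})=2$. Hence $K_2\le\operatorname{Var}(y_t-y_{t-2})=2K_\circ$.

For sharpness, take $\alpha_1^*=\sigma=1$, with autoregressive coefficients $\phi$ and $-\phi$ for $x_1$ and $x_0$. Then $f_y=2(1+\phi^2)|1-\phi^2e^{2\mathrm i\omega}|^{-2}$. Thus $K_\infty/K_\circ=1+\phi^2$, which tends to 2 as $\phi\to1$.

If all roots are real, (S.2) gives $|1-e^{2\mathrm i\omega}|^{2p}f_i\le4^p$. Hence $K_{2p}\le\operatorname{Var}((1-L^2)^py_t)\le4^pK_\circ$.

**(b)** The lower bound follows from Lemma 1, since $K_\infty\ge\inf f_y$ and $K_\circ\le2$ in Example 1.

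For the upper bound, note that at most $m$ of the $a_k$ have negative imaginary part, because $P_i$ is real. Write such a number as $a=|a|e^{-\mathrm i\theta}$ with $\theta\in(0,\pi)$. The point of the unit circle closest to $a$ is $e^{-\mathrm i\theta}$, so
$$|e^{-\mathrm i\omega}-a|\ge\tfrac12|e^{-\mathrm i\omega}-e^{-\mathrm i\theta}|\ge|\omega-\theta|/\pi.$$
The last quantity is at most one, so we may add arbitrary angles until there are exactly $m$. By (S.2) and the arithmetic–geometric mean inequality,
$$f_i(\omega)\le C(\sin\omega)^{-2p}\prod_{k=1}^m|\omega-\theta_{ik}|^{-2}\le C(\sin\omega)^{-2p}\,\frac1m\sum_{k=1}^m|\omega-\theta_{ik}|^{-2m}.$$
Consequently there are $Q=m(s+1)$ angles $\vartheta_\nu$ and probability weights $w'_\nu$ with
$$f_y(\omega)/K_\circ\le C(\sin\omega)^{-2p}\sum_{\nu=1}^Qw'_\nu|\omega-\vartheta_\nu|^{-2m}.$$

This sum is not integrable, so we separate its singularities before using Jensen's inequality. Put $D(\omega)=\min\{1,Q\min_\nu|\omega-\vartheta_\nu|\}$. For every $\nu$,
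$$|\omega-\vartheta_\nu|\ge\tfrac12D(\omega)\,(|\omega-\vartheta_\nu|+Q^{-1}).$$
Therefore $f_y/K_\circ\le C(\sin\omega)^{-2p}D^{-2m}H$, where $H(\omega)=\sum_\nu w'_\nu(|\omega-\vartheta_\nu|+Q^{-1})^{-2m}$. We have
$$\int_0^\pi\log\frac1D\,d\omega\le\sum_\nu\int_{\mathbb R}\log_+\frac1{Q|\omega-\vartheta_\nu|}\,d\omega=2,\qquad\int_0^\pi H\,d\omega\le2Q^{2m-1}.$$
The function $\log\sin\omega$ is integrable. Applying Jensen's inequality to $H$ gives
$$\int\log(f_y/K_\circ)\le(2m-1)\log Q+C,$$
and Fact 1 completes the proof of (b).

**(c)** Let $\Sigma$ be the covariance matrix of $(y_1,\dots,y_k)$. Let $\Sigma_0$ be its conditional covariance given all innovations up to time 0. Each determinant is a product of successive conditional variances. Hence $\det\Sigma\ge K_{k-1}^k$ and $\det\Sigma_0\le K_\infty^k$.

The conditional mean depends on $p$ initial values of each of at most $s+1$ series. So $\Sigma-\Sigma_0$ has rank at most $p(s+1)$.

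Moreover $\Sigma_0=K_\circ\sum_iw_i(B_i'B_i)^{-1}$, where $B_i$ is the lower triangular Toeplitz matrix of $P_i$. Since $\|B_i\|\le2^p$, we get $\Sigma_0\succeq4^{-p}K_\circ I$. Thus at most $p(s+1)$ eigenvalues of $\Sigma_0^{-1}\Sigma$ differ from one, and each is at most $4^pk\operatorname{Var}(y_t)/K_\circ$. Taking determinants proves (c). $\square$

### A.4 Proof of Theorem 2

Put $\Delta=\widehat U-U$, with columns $\Delta_j$, and $q=p_y+1$. For given $\widehat\gamma$, define
$$r=y-Y\widehat\gamma,\qquad\zeta=\widehat U'r-T\alpha^*.$$
We first show that many irrelevant predictors have much larger centered scores than a typical relevant one.

**Lemma A.1:** *In case (i), and in case (ii) with $c$ small enough, the following holds w.h.p. For every $\widehat\gamma$ in the stated range there is $\tau\ge c_0\sqrt{TG\log n}$ such that $|\zeta_i|\le\tau/10$ for all but $s/8$ indices $i\in S$, and $|\zeta_j|\ge\tau$ for at least $s$ indices $j\notin S$. Here $c_0>0$ is a constant.*

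*Proof.* We start with case (i). Let $Z=[y,Y]$, so that $r=Zb$ for a vector $b$ whose first entry is 1. Set $\tau=\frac12\sqrt{\log n}\,\|r\|$. All the bounds below are uniform in $b$.

*Step 1: the lags cannot fit the response.* Let $Z^\circ$ be an independent copy of $Z$. The matrix $Z'Z-Z^{\circ\prime}Z^\circ$ is the symmetric part of $(Z+Z^\circ)'(Z-Z^\circ)$, and this product has the law of $2Z'Z^\circ$. By Jensen's inequality,
$$E\|Z'Z-EZ'Z\|\le2E\|Z'Z^\circ\|.$$

Let $W$ be the supremum of $|\sum_{t\in I}y_te^{\mathrm it\omega}|^2$ over $\omega$ and over integer intervals $I\subset[1-p_y,T]$. Each sum is Gaussian with second moment at most $CTG$. By Bernstein's inequality for trigonometric polynomials, restricting $\omega$ to a grid of $CT$ points loses only a constant factor. Hence $EW\le CTG\log T$.

Condition on $Z$, put $D=Z'Z^\circ$, and fix a unit vector $a$. Every entry of $Da$ and of $D'a$ is a linear form in $y^\circ$. Its coefficients are part of a convolution of $a$, or its reversal, with a segment of $y$. By Parseval's identity and Lemma 1, its variance is at most $CGW$. So both variance terms in (T2) are at most $CqGW$, and
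$$E\|Z'Z-EZ'Z\|\le CG\sqrt{qT}\log T=o(TG).$$
Since $EZ'Z\succeq cTG\,I$, w.h.p.

$$\|r\|^2\ge cTG\|b\|^2\ge cTG.\tag{S.3}$$

*Step 2: relevant innovations.* Let $\bar U$ be the conditional mean of $U_S$ given the entire series $y$. Let the columns of $O$ be an orthonormal basis for the column space of $Z$.

Given $y$, the $s\times q$ matrix $(U_S-\bar U)'O$ is centered Gaussian, and its covariance is dominated by the identity. Adding an independent Gaussian matrix makes it standard. By Jensen's inequality its expected norm is at most that of a standard Gaussian matrix, which is at most $\sqrt s+\sqrt q$.

Column $i$ of $\bar U$ is a stationary series with spectral density $\alpha_i^{*2}f_i/f_y$. These densities sum to at most one. Also $E\bar U'Z=EU_S'Z=T\alpha_S^*e_1'$, where $e_1$ is the first coordinate vector. By (T1) and Lemma 1,
$$E\|\bar U'Z-T\alpha_S^*e_1'\|_F^2\le CqTG.$$
Combining these two bounds with (S.3),

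$$\|U_S'r-T\alpha_S^*\|=O_p(\sqrt s+\sqrt q)\,\|r\|=o_p(\sqrt s\,\tau).\tag{S.4}$$

*Step 3: first-stage error.* Write $Z=Z^{(j)}+\alpha_j^*X_j$, where $X_j$ contains $x_j$ and its $p_y$ lags. The matrix $Z^{(j)}$ is independent of $x_j$. Given $x_j$, each entry of $Z^{(j)\prime}\Delta_j$ is centered Gaussian with variance at most $CG\|\Delta_j\|^2$. A union bound, Assumption 2 and (S.3) give, w.h.p.,

$$\max_j|\Delta_j'Z^{(j)}b|\le C\sqrt{qG}\,\log n\,\|b\|=o(\|r\|).\tag{S.5}$$

For the remaining part, put $H=\sum_{i\in S}\alpha_i^{*2}X_i'X_i$. Then $EH\preceq CTG\,I$, and by (T1) each entry of $H$ has variance at most $CTG^2$. Hence $\|H\|\le CTG+O_p(q\sqrt T\,G)=o_p(sTG)$. It follows that
$$\sum_{i\in S}(\alpha_i^*\Delta_i'X_ib)^2\le C_0^2\log n\;b'Hb=o_p(s\tau^2).$$
Together with (S.4) and (S.5), this gives $\|\zeta_S\|=o_p(\sqrt s\,\tau)$. So w.h.p. at most $s/8$ relevant indices have $|\zeta_i|>\tau/20$.

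*Step 4: irrelevant innovations.* Given $y$, the vectors $g_j=O'u_j$, $j\notin S$, are independent $N(0,I_q)$. For a fixed unit vector $w$, the number of $j$ with $|g_j'w|\ge\sqrt{\log n}$ is binomial with mean $\mu\ge c\sqrt{n/\log n}$. It is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Take a $1/n$-net of the unit sphere with at most $(3n)^q$ points. Since $s\le n^{1/3}$, we have $q\log(3n)=o(\mu)$ and $s=o(\mu)$. Also $\max_j\|g_j\|\le n$ w.h.p. Hence, w.h.p., for every unit vector $w$ at least $s$ indices satisfy $|g_j'w|\ge\sqrt{\log n}-1$. Take $w=O'r/\|r\|$ and use (S.5). At least $s$ irrelevant indices then have $|\zeta_j|\ge3\tau/2$. This proves case (i).

*Step 5: case (ii).* First take $\widehat\gamma=\gamma^*$, and write $r^*$ and $\zeta^*$ for the corresponding vectors. Set $\tau=\frac12\sqrt{\log n}\,\|r^*\|$. Here $r^*_t=\Gamma(L)y_t$ with $\Gamma(z)=1-\sum_\ell\gamma^*_\ell z^\ell$, and its variance is $K_{p_y}\asymp G$. By Lemma 1, $\int|\Gamma|^2\le C$, so $|\Gamma|^2\le Cq$ on the unit circle. The spectral density of $r^*$ is therefore at most $CqG$. By (T1), $\|r^*\|^2\asymp TG$ w.h.p., and
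$$E\|U_S'r^*-T\alpha_S^*\|^2\le CsTG.$$

Split $r^*$ as in Step 3. The part independent of $x_j$ contributes at most $C\sqrt{qG}\log n=o(\tau)$ to $\Delta_j'r^*$, uniformly in $j$. The other parts satisfy
$$\sum_{i\in S}\big(\alpha_i^*\Delta_i'\Gamma(L)x_i\big)^2=O_p(TG\log n)=o_p(s\tau^2).$$
The binomial bound of Step 4 applies to the single direction $r^*$. So $\zeta^*$ satisfies the conclusions of Steps 3 and 4, with the thresholds $\tau/20$ and $3\tau/2$.

Finally, $EU'Y=0$. By (T1) and the Cauchy–Schwarz inequality, w.h.p. every entry of $\widehat U'Y$ is at most $C\sqrt{TG\log n}$ in absolute value. For $c$ small, $\|\widehat\gamma-\gamma^*\|_1\le c$ then implies $\|\zeta-\zeta^*\|_\infty\le\tau/20$. $\square$

**Lemma A.2:** *Let $\Xi=\widehat U'\widehat U-TI$. W.h.p., all entries of $\Xi$ and of $\Xi\alpha^*$ are at most $C\sqrt{T\log n}$ in absolute value.*

*Proof.* For $\Xi$, apply (T1) to $U'U$ and the Cauchy–Schwarz inequality to the terms containing $\Delta$.

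Next, $(\Xi\alpha^*)_j=\Xi_{jj}\alpha_j^*+u_j'a_j+\Delta_j'a_j$, where $a_j=\sum_{k\ne j}\alpha_k^*\widehat u_k$. W.h.p.,
$$\max_j\|a_j\|\le\|U\alpha^*\|+\max_j\|u_j\|+C_0\sqrt{s\log n}\le C\sqrt T.$$
Since $a_j$ is independent of $u_j$, a Gaussian union bound controls $u_j'a_j$. The Cauchy–Schwarz inequality controls $\Delta_j'a_j$. $\square$

**Proof of Theorem 2.** Work on the events of the two lemmas. Put $d=\widehat\alpha-\alpha^*$. Since $\|\alpha^*\|_1\le\sqrt s$, we may assume $\|d\|_1\le c_1\sqrt s$, where $c_1$ is a small constant. The vector of residual scores is
$$h=\widehat U'(r-\widehat U\widehat\alpha)=\zeta-Td-\Xi\alpha^*-\Xi d.$$
Because $G\ge s$, for $c_1$ small and $s$ large,
$$\|\Xi\alpha^*+\Xi d\|_\infty\le C\sqrt{T\log n}\,(1+c_1\sqrt s)\le\tau/10.$$

Let $\delta=8\|d\|_1/s$. At most $s/8$ coordinates of $d$ exceed $\delta$ in absolute value. At least $s/3$ indices $i\in S$ have $\theta_i\in[\pi/4,3\pi/4]$, and for these $\alpha_i^*\asymp s^{-1/2}$. By Lemma A.1 we can choose such an $i$, and an index $j\notin S$, with
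$$|d_i|\le\delta,\qquad|d_j|\le\delta,\qquad|\zeta_i|\le\tau/10,\qquad|\zeta_j|\ge\tau.$$
Then

$$|h_j|-|h_i|\ge0.7\,\tau-2T\delta.\tag{S.6}$$

For $c_1$ small we also have $\delta\le\alpha_i^*/3$. The numbers $a=\widehat\alpha_i$ and $b=|\widehat\alpha_j|$ therefore satisfy $0<a\le Cs^{-1/2}$ and $b\le a/2$.

**(a)** Since $\widehat\alpha_i\ne0$, the optimality conditions give $|h_i|=T\lambda\ge|h_j|$. By (S.6), $\delta\ge0.35\,\tau/T$. Hence
$$\|d\|_1\ge c\,s\sqrt{G\log n/T}=c\sqrt s\,\sqrt{s^{2m}\log n/T}.$$

**(b)** Replace $\widehat\alpha_i$ by $b$, and replace $\widehat\alpha_j$ by $\pm a$ with the sign of $h_j$. This leaves $J$ unchanged. The change $e$ in the coefficient vector satisfies
$$e'h\ge(a-b)(|h_j|-|h_i|),\qquad\|e\|_1\le2a,\qquad\|\widehat Ue\|^2\le8Ta^2.$$
Global optimality requires $2e'h\le\|\widehat Ue\|^2$, so $|h_j|-|h_i|\le8Ta$. With (S.6), this gives $\tau\le CT/\sqrt s$. Hence $T\ge c_2\,sG\log n$ for a constant $c_2>0$, which contradicts the hypothesis when $c<c_2$. So $\|d\|_1>c_1\sqrt s$. $\square$

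### A.5 Proof of Theorem 3

We bound the cumulative coherence of the design and then verify the optimality conditions, as in Tropp (2006) and Wainwright (2009).

Let $\mathsf P_r(\omega)=\sum_{h\in\mathbb Z}r^{|h|}e^{\mathrm ih\omega}$ be the Poisson kernel. By (S.1), a unit-variance series with polynomial $P_j$ has spectral density at most $C\{\mathsf P_\rho(\omega-\theta_j)+\mathsf P_\rho(\omega+\theta_j)\}$. Let $\Sigma_j$ be its $T\times T$ covariance matrix. The trace of a product of positive semidefinite matrices is monotone in each factor, so for $j,k\in S$,

$$\operatorname{tr}(\Sigma_j\Sigma_k)\le C\sum_{|h|<T}(T-|h|)\rho^{2|h|}\cos(h\theta_j)\cos(h\theta_k)=\frac{CT}2\sum_\pm(\mathsf F_T*\mathsf P_{\rho^2})(\theta_j\pm\theta_k),$$

where $\mathsf F_T$ is the Fejér kernel. Since $\mathsf F_T\le C\mathsf P_{1-1/T}$ and $T\ge N$,
$$(\mathsf F_T*\mathsf P_{\rho^2})(\omega)\le C\mathsf P_{\rho^2(1-1/T)}(\omega)\le CN(1+N|\omega|)^{-2},\qquad|\omega|\le\pi.$$
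The distance from $\theta_j+\theta_k$ to $2\pi\mathbb Z$ is at least $|\theta_j-\theta_k|$. Therefore
$$\operatorname{tr}(\Sigma_j\Sigma_k)\le CTN(1+|j-k|)^{-2}.$$

Apply (T1) with $x=3\log n$ to all pairs of predictors. W.h.p., $\|x_k\|^2=(1+o(1))\,T\operatorname{Var}(x_{k,t})$ uniformly in $k$. The scaled columns $\bar x_k=\sqrt T\,x_k/\|x_k\|$ then satisfy

$$\max_{k\le n}\sum_{j\in S\setminus\{k\}}\frac{|\bar x_k'\bar x_j|}{T}\le C\sqrt{\frac NT}\,\log n\,\log N\le\frac14.\tag{S.7}$$

With $\lambda=8\sigma\sqrt{\log n/T}$, we also have $\|\bar X'\varepsilon\|_\infty\le T\lambda/4$ w.h.p. By Lemma 1, the scaled coefficients $\beta_j=\alpha_j^*\|x_j\|/\sqrt T$ are of order $s^{m-1}$ on $S$.

Define a candidate solution that vanishes off $S$ and satisfies
$$\widetilde\beta_S=\beta_S+(\bar X_S'\bar X_S/T)^{-1}(\bar X_S'\varepsilon/T-\lambda\mathbf 1).$$
By (S.7), the inverse exists and has $\ell_\infty$ operator norm at most $4/3$. Hence $\|\widetilde\beta_S-\beta_S\|_\infty\le5\lambda/3$. Since $\lambda\to0$, all entries of $\widetilde\beta_S$ are positive, so the optimality conditions hold on $S$. For $k\notin S$,
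$$|\bar x_k'(y-\bar X\widetilde\beta)|/T\le\frac\lambda4+\frac14\cdot\frac{5\lambda}3<\lambda.$$
The candidate is therefore the unique LASSO solution. Finally, $|\widetilde\alpha_j/\alpha_j^*-1|=|\widetilde\beta_j/\beta_j-1|\le C\lambda s^{1-m}$. $\square$

### A.6 Proof of Theorem 4

Write $K=K_{p_y}\ge1$ and $\Lambda=(s+p_y)\log n=o(T)$. Put
$$R=(I+Y'Y)^{-1/2},\qquad M=I-YR^2Y',\qquad\|d\|_*=\|d\|+\|d\|_1/\sqrt s.$$
If a matrix $B$ satisfies $\|Bd\|\le\beta\|d\|$ for all $s$-sparse $d$, then $\|Bd\|\le\beta\|d\|_*$ for all $d$. To see this, sort the coordinates by size and cut them into blocks of $s$.

Let $\mathcal F_t$ be generated by the whole error series and the predictor innovations up to time $t$. Both $v_t$ and row $t$ of $Y$ are $\mathcal F_{t-1}$-measurable. By Markov's inequality, $\log\det(I+Y'Y)\le Cp_y\log n$ w.h.p.

Take a $1/2$-net of the unit sphere on each support of size $s$, with at most $(5n)^s$ points in total. At each point $a$, apply (T3) to $\xi=Ua$ and (T1) to $\|Ua\|^2$. Also $\|\Delta d\|\le C_0\sqrt\Lambda\,\|d\|_*$ and $\|RY'\|\le1$. Hence w.h.p., for all $d$,

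$$\|RY'\widehat Ud\|\le C\sqrt\Lambda\,\|d\|_*,\qquad\|\widehat Ud\|\le C\sqrt T\,\|d\|_*.\tag{S.8}$$

With probability at least $1-\eta$, we have $\|v\|^2\le TK/\eta$. Applying (T3) with $V=v/\sqrt{TK}$ then gives $\|U'v\|_\infty\le C'_\eta\sqrt{TK\log n}$, outside an event of vanishing probability. Since $f_y\ge4^{-p}$ and $K=\int|\Gamma|^2f_y$, where $\Gamma(z)=1-\sum_\ell\gamma^*_\ell z^\ell$, we also have $\|\gamma^*\|^2\le4^pK$.

Minimizing (4) over $g$ replaces its quadratic part by $(y-\widehat Ua)'M(y-\widehat Ua)/(2T)$. Put $d=\widehat\alpha-\alpha^*$ and $e=y-\widehat U\alpha^*=Y\gamma^*+v-\Delta\alpha^*$. Comparing $\widehat\alpha$ with $\alpha^*$ gives

$$\tfrac12d'\widehat U'M\widehat Ud\le d'\widehat U'Me+T\lambda(2\sqrt s\,\|d\|-\|d\|_1).\tag{S.9}$$

Since $Me=v+YR^2(\gamma^*-Y'v)-M\Delta\alpha^*$,

$$\begin{aligned}d'\widehat U'Me&\le\|d\|_1\|U'v\|_\infty+\|\Delta d\|\|v\|+\|RY'\widehat Ud\|(\|\gamma^*\|+\|v\|)+\|\widehat Ud\|\|\Delta\alpha^*\|\\&\le C''_\eta\sqrt{TK\Lambda}\,\|d\|_*.\end{aligned}$$

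With $C_\eta=2C''_\eta$, this is at most $\frac12T\lambda(\sqrt s\,\|d\|+\|d\|_1)$. So (S.9) yields
$$0\le d'\widehat U'M\widehat Ud\le T\lambda(5\sqrt s\,\|d\|-\|d\|_1).$$
In particular $\|d\|_1\le5\sqrt s\,\|d\|$. By (T4), (S.8) and $\Lambda=o(T)$,
$$d'\widehat U'M\widehat Ud=\|\widehat Ud\|^2-\|RY'\widehat Ud\|^2\ge T\|d\|^2/20.$$
Hence $\|d\|\le100\sqrt s\,\lambda$ and $\|d\|_1\le500\,s\lambda$. $\square$

### A.7 Proof of Corollary 1

If $b\le2m$, then $T=o(s^{2m}\log n)$. In Example 1, $\|\alpha^*\|_1\asymp\sqrt s$. Part (a) thus follows from Theorem 2(b), case (i).

For (b), put $\epsilon=(b-2m)/3$ and $p_y=Bs$. Since $\operatorname{Var}(y_t)/K_\circ\le n^A$, parts (b) and (c) of Theorem 1 give $K_{p_y}=O(s^{2m-1+\epsilon})$ when the integer $B$ is large enough. Take $\lambda^2=s^{2m-1+2\epsilon}/T$. For every $\eta$, this choice eventually satisfies the condition of Theorem 4. The loss is then at most $500\sqrt s\,\lambda=O(s^{-\epsilon/2})$, with probability tending to one. $\square$

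## References

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Adamek, R., S. Smeekes and I. Wilms (2023). Lasso inference for high-dimensional time series. *Journal of Econometrics* 235.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics* 43.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Brockwell, P. J. and R. A. Davis (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

Dacunha-Castelle, D. and L. J. Fermín (2008). Aggregation of autoregressive processes and long memory. arXiv:0811.1917.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics* 14.

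Gray, H. L., N.-F. Zhang and W. A. Woodward (1989). On generalized fractional processes. *Journal of Time Series Analysis* 10.

Kelner, J., F. Koehler, R. Meka and D. Rohatgi (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kohn, R. (1982). When is an aggregate of a time series efficiently forecast by its past? *Journal of Econometrics* 18.

Kovtun, V., A. Giloni and C. Hurvich (2018). Aggregated information in supply chains. Working paper, New York University.

Lütkepohl, H. (1987). *Forecasting Aggregated Vector ARMA Processes*. Springer.

Mei, Z. and Z. Shi (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics* 242.

Pierce, D. A. (1977). Relationships—and the lack thereof—between economic time series, with special reference to money and interest rates (with discussion). *Journal of the American Statistical Association* 72.

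Raskutti, G., M. J. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Tiao, G. C. and I. Guttman (1980). Forecasting contemporal aggregates of multiple time series. *Journal of Econometrics* 12.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B* 58.

Tonini, S., F. Chiaromonte and A. Giovannelli (2024). ARMAr-LASSO: Mitigating the impact of predictor serial correlation on the LASSO. arXiv:2408.09288.

Tropp, J. A. (2006). Just relax: Convex programming methods for identifying sparse signals in noise. *IEEE Transactions on Information Theory* 52.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

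Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55.

Zhang, Y., M. J. Wainwright and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* 11.
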